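# Containment of Biasing Attacks on Distributed Estimation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant bias injected into one node of a network of consensus-based observers normally corrupts all nodes downstream. The paper asks how far such a bias must travel in steady state when the only defence is the choice of constant observer gains. Each node has one gain for its measurement and one for its summed disagreement with its neighbours. For a plant matrix $A$ that has distinct eigenvalues and is not Hurwitz, the answer depends only on the sign of $\det(-A)$. If it is positive, every network satisfying the usual detectability condition has stabilizing gains under which a bias stops after one hop, however many nodes are attacked. Otherwise, for every $\ell$ there is a detectable network on which all stabilizing gains let some bias travel more than $\ell$ hops. For arbitrary $A$, we obtain a necessary and sufficient condition for one-hop containment on all detectable networks, and the exact worst-case distance over detectable acyclic networks.

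## 1. Introduction

Cooperation allows a network of observers to estimate a plant which none of its nodes can detect alone [2,9]. It also allows an error introduced at one node to reach the others, and several defences against this have been developed.

Deghat, Ugrinovskii, Shames and Langbort [1] study an attacker who adds a biasing input to the dynamics of a node observer and relies on the network to distribute the result. They attach a second network of filters, which estimates the attack and corrects the estimates. In [3], such filters are placed in feedback with the observers. Both schemes add dynamics to every node and use known attack entry matrices.

Mitra and Sundaram [4] allow compromised nodes to behave arbitrarily. Their method requires a bound on the number of such nodes and a sufficiently redundant graph. For constant biases in relative measurements, graph conditions under which the biases can be estimated are given in [5].

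This paper examines the premise that the bias spreads. In the simulations of [1], one attacked node biases the entire network, and the conclusion of [1] suggests that dense connectivity favours the attacker. The observer gains are taken as given there. We ask whether *the same observers, with different constant gains, can confine the steady-state bias to a neighbourhood of the attacked node*. To our knowledge, this question has not been considered before. The results are as follows.

(a) We characterize the plants for which one-hop containment is possible on every detectable network. They include all plants with distinct eigenvalues and $\det(-A)>0$, such as the example in [1].

(b) For these plants, the design needs no additional states, no knowledge of the attack directions, no redundancy in the graph and no bound on the number of attacked nodes. Every node that is not attacked transmits an asymptotically unbiased message.

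(c) If $\det(-A)\le0$, no bound on the distance travelled holds for all detectable networks.

(d) For every plant, we determine the worst-case distance over detectable acyclic networks.

Unlike [1,3], we do not repair the estimate at an attacked node. The results concern steady state, and the gains constructed may be large.

The term *containment radius* is borrowed from distributed computing [6]. Localization of disturbances by dynamic controllers is studied in [7]. The sign condition is related to the odd-number limitation of washout filters [8], although here every node may use a different gain. Our stability proof builds on the averaging effect of strong coupling [9,10]. The lower bound adapts Zykov's construction of graphs with large chromatic number [11], oriented so that directed paths are unique; cf. [12].

Section 2 describes the observers, and Section 3 states the problem and the main result. The gains are constructed in Section 4. Section 5 establishes the limits of containment. Examples and conclusions follow in Sections 6 and 7. The lemmas are proved in the Appendix.

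*Notation:* $\mathbf C_+$ is the closed right half-plane, and a matrix is Hurwitz if it has no eigenvalues there. A scalar matrix is a multiple of $I$. The symbols $'$, $\otimes$ and $\oplus$ denote the transpose, Kronecker product and direct sum, and $[X;Y]$ denotes vertical stacking. Matrices are real unless stated otherwise.

## 2. Background: Consensus-based observers under attack

Let $\mathbf G$ be a directed graph on the nodes $1,\dots,N$, without self-loops. Node $i$ receives information from the nodes in $\mathbf V_i$, and $p_i=|\mathbf V_i|$. The Laplacian is defined by $(\mathcal Lz)_i=\sum_{j\in\mathbf V_i}(z_i-z_j)$. The plant and measurements are
$$\dot x=Ax+B\xi,\qquad y_i=C_ix+\xi_i,\qquad x\in\mathbf R^n,$$
with disturbances $\xi,\xi_i\in L_2[0,\infty)$. As in [1], the nodes run the observers
$$\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)+K_i\sum_{j\in\mathbf V_i}(\hat x_j-\hat x_i)+f_i. \tag{1}$$
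The message matrix $H$ of [1] is absorbed into $K_i$, so our lower bounds hold for every $H$. The attack input $f_i$ is the sum of an arbitrary constant $\bar f_i\in\mathbf R^n$ and an $L_2$ transient. Node $i$ is *honest* if $\bar f_i=0$.

The errors $e_i=x-\hat x_i$ have the state matrix
$$\mathcal M=\operatorname{diag}(A-L_iC_i)-\operatorname{diag}(K_i)(\mathcal L\otimes I).$$
The gains are *stabilizing* if $\mathcal M$ is Hurwitz. The errors then converge to the bias $\bar e=\mathcal M^{-1}\bar f$, which solves
$$(A-L_iC_i)\bar e_i+K_i\sum_{j\in\mathbf V_i}(\bar e_j-\bar e_i)=\bar f_i. \tag{2}$$

A *network* is a graph together with the matrices $C_i$. A *source component* is a strongly connected component with no incoming edges. We call a network *detectable* if $A$ is detectable from the stacked measurements of each source component. This is necessary for stabilizing gains to exist.

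Unrestricted attack directions are an obstacle for the detector of [1]. If $z\ne0$ and $C_iz=0$ for all $i$, the attack $\bar f_i=Az$ produces $\bar e_i=z$ at every node. All measurement innovations and disagreements then vanish in steady state. Our design applies to such sensors as well.

## 3. Problem formulation

### 3.1. The containment radius

Stabilizing gains have *radius at most $\ell$* if block $(i,j)$ of $\mathcal M^{-1}$ vanishes whenever $i$ cannot be reached from $j$ along at most $\ell$ edges. By linearity, every node more than $\ell$ hops from all attacked nodes is then unbiased.

**Problem 1.** Find the least integer $\rho(A)\ge0$ such that every detectable network admits stabilizing gains of radius at most $\rho(A)$. If there is no such integer, put $\rho(A)=\infty$.

Let $\rho_a(A)$ be defined in the same way, using only acyclic graphs. Then $\rho(A)\ge\rho_a(A)$.

### 3.2. The main result

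Let $g$ be the largest geometric multiplicity of an eigenvalue of $A$ in $\mathbf C_+$, with $g=0$ if $A$ is Hurwitz. Call $A$ a *quadratic saddle* if its minimal polynomial is $(s-a)(s-b)$ with $a>0>b$. Define $\ell^*(A)$ by the first applicable line of
$$\ell^*(A)=\begin{cases}\infty,&\det(-A)\le0\ \text{ or }\ g=n,\\[2pt] \max\{2,\lceil g/(n-g)\rceil\},&A\text{ is a quadratic saddle},\\[2pt] \lceil g/(n-g)\rceil,&\text{otherwise}.\end{cases}$$

**Theorem 1.** *For every $A$, $\rho_a(A)=\ell^*(A)$. Moreover, $\rho(A)=\ell^*(A)$ whenever $\ell^*(A)\in\{0,1,\infty\}$. In particular, every detectable network admits stabilizing gains of radius at most one if and only if*
$$\det(-A)>0,\qquad g\le n/2,\qquad A\text{ is not a quadratic saddle}. \tag{3}$$

Suppose $A$ has distinct eigenvalues and is not Hurwitz. Then $g=1$, and the first condition in (3) implies the other two. Hence
$$\rho(A)=1\ \text{ if }\det(-A)>0,\qquad \rho(A)=\infty\ \text{ otherwise}.$$
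For nonsingular $A$, the sign condition says that the number of positive real eigenvalues is even.

## 4. A design of observers with one-hop containment

Throughout this section, (3) holds and $g\ge1$. We use two published results.

First, Sourour's theorem [13] states that a nonsingular, nonscalar real matrix $X$ is a product of two real matrices with any prescribed real eigenvalues whose total product is $\det X$. Call $X$ *splittable* if $\det X>0$ and $X$ is not a negative multiple of $I$. A splittable matrix is thus a product of two matrices with positive eigenvalues. Equivalently, there is a matrix $\Xi$ such that both $\Xi$ and $\Xi X$ have only positive eigenvalues.

Second, we use Rosenbrock's structure theorem [14] with all controllability indices equal to two. It implies that a real $2r\times2r$ matrix whose eigenvalues have geometric multiplicity at most $r$ is similar to a real matrix $\begin{bmatrix}0&I\\-Q&-R\end{bmatrix}$ with $r\times r$ blocks.

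### 4.1. A second-order form of the observers

**Lemma 1.** *There is an $A$-invariant subspace $\mathcal V$ of even dimension $2r$ such that $A$ is Hurwitz on $\mathbf R^n/\mathcal V$ and its restriction to $\mathcal V$, again denoted $A$, has the following property. For some $r\times2r$ matrix $H$, the matrix $[H;HA]$ is nonsingular and*
$$HA^2+RHA+QH=0$$
*for some $R$ and some splittable $Q$.*

We work in $\mathcal V$ until the last step of the design. Restricting $A$ and $C_i$ to $\mathcal V$ preserves detectability. Put $\Phi(s)=s^2I+sR+Q$, so that $\det\Phi(s)=\det(sI-A)$.

Let $\mathcal D_i$ be the set of $r\times r$ polynomial matrices $\Phi_i(s)=s^2P_i+sR_i+Q_i$ satisfying
$$P_iHA^2+R_iHA+Q_iH=E_iC_iA+G_iC_i \tag{4}$$
for some $E_i,G_i$. This is a linear space. It contains $\Phi$ and is closed under left multiplication by constant matrices.

Given a solution of (4), define
$$W_i=\begin{bmatrix}P_iH\\P_iHA+R_iH-E_iC_i\end{bmatrix}.$$
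This matrix is nonsingular for $\Phi_i=\Phi$, $E_i=G_i=0$. It is therefore nonsingular on a dense subset of the solutions of (4). For such a solution and positive numbers $\kappa,\theta_i$, choose
$$L_i=W_i^{-1}\begin{bmatrix}E_i\\G_i\end{bmatrix},\qquad K_i=\kappa\theta_iW_i^{-1}\begin{bmatrix}H\\0\end{bmatrix}. \tag{5}$$
Write $W_ie_i=[P_iw_i;v_i]$, where $w_i=He_i$. By (4), in the absence of disturbances and of an attack at node $i$,
$$P_i\dot w_i=v_i-R_iw_i+\kappa\theta_i\sum_{j\in\mathbf V_i}(w_j-w_i),\qquad \dot v_i=-Q_iw_i. \tag{6}$$
Thus half of the error state integrates the error of the message $H\hat x_i$. If $Q_i$ is nonsingular, this message is unbiased in steady state, whatever the neighbours send.

### 4.2. Stabilization of the network

The matrix $\mathcal M$ is block triangular with respect to the strongly connected components, so we treat one component at a time. Number its nodes $1,\dots,m$, and let $\mathcal L_c$ be the corresponding principal submatrix of $\mathcal L$. Put $\Lambda=\operatorname{diag}(\theta_i)\mathcal L_c$.

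For a component that is not a source, take $\theta_i=1$. Then $\Lambda$ is irreducibly diagonally dominant, and its eigenvalues have positive real parts.

For a source component, take $\theta$ to be a positive left null vector of $\mathcal L_c$. Then $\Lambda$ has zero row and column sums, its kernel consists of the constant vectors, and
$$z'\Lambda z=\tfrac12\sum_i\sum_{j\in\mathbf V_i}\theta_i(z_i-z_j)^2>0\quad\text{for nonconstant }z\in\mathbf R^m. \tag{7}$$

By (6), the component is stable if
$$\operatorname{diag}(\Phi_i(s))+\kappa s\,\Lambda\otimes I\quad\text{is nonsingular for all }s\in\mathbf C_+. \tag{8}$$
Call a family $(P_i)$ of nonsingular matrices *compatible* if $\sigma\operatorname{diag}(P_i)+\Lambda\otimes I$ is nonsingular for every nonzero $\sigma\in\mathbf C_+$.

**Lemma 2.** *Suppose $(P_i)$ and $(Q_i)$ are compatible. For a source component, suppose also that $\sum_iP_i$ is nonsingular and that $\sum_i\Phi_i(s)$ is nonsingular on $\mathbf C_+$. Then (8) holds for all sufficiently large $\kappa$.*

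The next lemma achieves compatibility without changing the sum, by giving two nodes large terms of opposite signs.

**Lemma 3.** *Consider a source component with $m\ge2$. Let $\Lambda_0$ be $\Lambda$ without its first two rows and columns. Suppose that $X,P_3,\dots,P_m$ are nonsingular and that*
$$X^{-2}\sum_{i=1}^mP_i\qquad\text{and}\qquad-\operatorname{diag}(P_3,\dots,P_m)^{-1}(\Lambda_0\otimes I)$$
*are Hurwitz, the second condition being void when $m=2$. Then $(P_1+\tau X,P_2-\tau X,P_3,\dots,P_m)$ is compatible for all sufficiently large $\tau$.*

**Theorem 2.** *Suppose (3) holds and $g\ge1$. There is a matrix $H$, with at most $n/2$ rows and depending only on $A$, such that every detectable network has stabilizing gains with the following properties:*

*(i) Each $K_i$ has $H$ as a right factor, so only $H\hat x_j$ needs to be transmitted.*

*(ii) $H\bar e_i=0$ at every honest node.*

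*(iii) $\bar e_i=0$ if node $i$ and all nodes in $\mathbf V_i$ are honest.*

*Proof:* Choose $\Xi$ so that $\Xi$ and $\Xi Q$ have positive eigenvalues.

*Step 1: Components other than sources.* Take $\Phi_i=\Xi\Phi$. The eigenvalues of $\Lambda\otimes\Xi^{-1}$ and $\Lambda\otimes(\Xi Q)^{-1}$ have positive real parts, so Lemma 2 applies.

*Step 2: Source components.* If $m=1$, take $K_i=0$ and any $L_i$ making $A-L_iC_i$ Hurwitz. Such a node is unbiased when honest.

Now let $m\ge2$ and $C=[C_1;\dots;C_m]$. Choose $L$ so that $\tilde A=A-LC$ is Hurwitz and $[H;H\tilde A]$ is nonsingular. This is possible because the first condition defines a nonempty open set, while the second holds at $L=0$ and hence generically. Define $\tilde\Phi(s)=s^2I+s\tilde R+\tilde Q$ by
$$H\tilde A^2+\tilde RH\tilde A+\tilde QH=0.$$
Then $\det\tilde\Phi(s)=\det(sI-\tilde A)$. Since $A^2-\tilde A^2=LCA+\tilde ALC$,
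$$HA^2+\tilde RHA+\tilde QH=HLCA+(H\tilde A+\tilde RH)LC.$$
The right side is a sum over the nodes of terms of the form $E_iC_iA+G_iC_i$. Each term can be written uniquely as $\Delta_{i1}HA+\Delta_{i0}H$. Consequently,
$$\tilde\Phi=\Phi+\sum_i\Delta_i,\qquad \Delta_i(s)=s\Delta_{i1}+\Delta_{i0}\in\mathcal D_i.$$

We may also assume that $\tilde QQ^{-2}$ is splittable. Its determinant is positive. If $Q$ is nonscalar, this rational function of $L$ is nonscalar at $L=0$, and hence generically. If $Q$ is scalar, we must only exclude $\tilde Q=-cI$ with $c>0$. In that case, each eigenvalue $\beta$ of $\tilde R$ would make both roots of $s^2+\beta s-c$ eigenvalues of $\tilde A$. This is impossible, since two numbers with negative real parts cannot have a negative real product.

Choose $\Psi$ so that $\Psi$ and $\Psi\tilde QQ^{-2}$ have negative eigenvalues, and put
$$\begin{aligned}\Phi_1&=\tau\Phi+\Psi\Delta_1-(m-2)\gamma\,\Xi\Phi,\\ \Phi_2&=-\tau\Phi+\Psi(\Phi+\Delta_2),\\ \Phi_i&=\gamma\,\Xi\Phi+\Psi\Delta_i,\qquad i\ge3.\end{aligned}$$
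Then $\Phi_i\in\mathcal D_i$ and $\sum_i\Phi_i=\Psi\tilde\Phi$, for all $\gamma$ and $\tau$.

For $i\ge3$, we have $P_i/\gamma=\Xi$, and $Q_i/\gamma\to\Xi Q$ as $\gamma\to\infty$. By (7), the eigenvalues of $\Lambda_0$ have positive real parts. We can therefore fix $\gamma$ so large that the second Hurwitz condition of Lemma 3 holds for both families.

Apply that lemma to the leading coefficients at $\tau=0$ with $X=I$, and to the constant coefficients with $X=Q$. Its first condition holds because $\Psi$ and $Q^{-2}\Psi\tilde Q$ are Hurwitz. Hence both families are compatible for some large $\tau$. Lemma 2 now gives (8) for large $\kappa$.

*Step 3: The gains.* Stability of (6) persists under small changes of its coefficients. Perturb the solutions of (4), if necessary, to make all $W_i$ nonsingular, keeping $P_i$ and $Q_i$ nonsingular. Define the gains by (5).

Finally, extend $H$ linearly from $\mathcal V$ to $\mathbf R^n$, and regard $L_i,K_i$ as maps into $\mathcal V$. The subspace $\mathcal V^N$ is invariant under $\mathcal M$. Both the restriction and the quotient are Hurwitz, so the gains are stabilizing. They satisfy (i).

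At an honest node, (2) gives $A\bar e_i\in\mathcal V$, and hence $\bar e_i\in\mathcal V$. Thus the steady-state form of (6) applies. Its second equation gives (ii). If the nodes in $\mathbf V_i$ are also honest, its first equation gives $v_i=0$. Then $W_i\bar e_i=0$, which proves (iii). $\Box$

**Remark 1.** The bias remaining at an honest node can be removed from its *output*. By (2),
$$\hat x_i+(A-L_iC_i)^{-1}K_i\sum_{j\in\mathbf V_i}(\hat x_j-\hat x_i)$$
is unbiased at such a node. This correction is available for any stabilizing gains with $A-L_iC_i$ nonsingular, including those of Theorem 2. It leaves the observer states and transmitted signals unchanged, so by itself it does not stop their corruption from spreading.

## 5. Limits of containment and relation to the network topology

In an acyclic network with stabilizing gains, a node with $C_i=0$ has the Hurwitz diagonal block $A-p_iK_i$. When this node is honest,
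$$\bar e_i=T_i\sum_{j\in\mathbf V_i}\bar e_j,\qquad T_i=-(A-p_iK_i)^{-1}K_i. \tag{9}$$
Products of different $T_i$ can vanish even when none of them is nilpotent. The following graphs rule this out.

**Lemma 4.** *For all $n,k\ge1$ there is a finite acyclic graph $\mathbf G_k$, with at most one directed path between any two vertices, which has the following property. For any assignment of $n\times n$ matrices $T_v$ to its vertices, some power $T_v^k$ lies in the span of the products $T_{v_k}\cdots T_{v_1}$ along directed paths $v_1\to\dots\to v_k=v$.*

**Theorem 3.** *For $k\ge1$, $\rho_a(A)\le k-1$ if and only if there is a matrix $Z$ such that*
$$Z^k=0\quad\text{and}\quad A(I+Z)\text{ is Hurwitz}. \tag{10}$$

*Proof: Sufficiency.* A node with $p_i=0$ is a source component and can be stabilized by $L_i$. At all other nodes, take $L_i=0$ and $K_i=-AZ/p_i$. The diagonal blocks of $\mathcal M$ are Hurwitz, and (9) holds with $T_i=(I+Z)^{-1}Z/p_i$. The bias caused by a single attacked node is a sum of contributions along the paths from that node. Every path with at least $k$ edges contributes zero.

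*Necessity.* Take $\mathbf G_k$ with $C_v=0$ at all vertices. For each $v$, add a node $v^\circ$ with measurement matrix $I$ and the single edge $v^\circ\to v$. The resulting network is acyclic and detectable, and its paths are still unique.

Suppose it has stabilizing gains of radius at most $k-1$, and consider a path $v_1\to\dots\to v_k$ in $\mathbf G_k$. An attack at $v_1^\circ$ can create any bias $z$ at that node. By (9), the resulting bias at $v_k$ is $T_{v_k}\cdots T_{v_1}z$. Since $v_k$ is $k$ hops away, this product of matrices is zero.

Lemma 4 now gives a vertex with $T_v^k=0$. At this vertex,
$$A=(A-p_vK_v)(I-p_vT_v).$$
Hence $Z=p_vT_v(I-p_vT_v)^{-1}$ satisfies (10). $\Box$

**Lemma 5.** *If (10) is solvable, then $k-1\ge\ell^*(A)$. If $2\le\ell^*(A)<\infty$, then (10) is solvable with $k=\ell^*(A)+1$.*

*Proof of Theorem 1:* Theorem 3 and Lemma 5 give $\rho(A)\ge\rho_a(A)\ge\ell^*(A)$, which settles the case $\ell^*(A)=\infty$. They also give $\rho_a(A)=\ell^*(A)$ when $2\le\ell^*(A)<\infty$. If $\ell^*(A)=0$, then $A$ is Hurwitz and zero gains suffice. If $\ell^*(A)=1$, Theorem 2 applies. Finally, (3) is equivalent to $\ell^*(A)\le1$. $\Box$

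**Remark 2.** The lower bound uses the structure of (1), with $n$ states and one gain for all neighbours. If $\det(-A)<0$ and $g\le n/2$, one additional state per node restores one-hop containment. Indeed, replace $A$ by $A\oplus a$, where $a>0$ is not an eigenvalue of $A$. Let the added plant coordinate be identically zero, so that every node can treat it as measured. The enlarged plant satisfies (3).

## 6. Examples

**A directed path.** Let the first node measure the whole state, and let the remaining nodes have no sensors. For $A=\operatorname{diag}(1,2)$, the gain $K_i=6I$ multiplies the bias by $\operatorname{diag}(6/5,3/2)$ at each hop. In contrast, (5) with $H=[1\ \ 1]$, $\Phi_i=\Phi$ and $\kappa=6$ gives
$$K_i=6\begin{bmatrix}-1&-1\\2&2\end{bmatrix},\qquad T_i=6\begin{bmatrix}1&1\\-1&-1\end{bmatrix}.$$
The matrix $A-K_i$ has eigenvalues $-1,-2$, and $T_i^2=0$. The bias may be larger at the first hop, but it is zero beyond it.

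For $A=\operatorname{diag}(1,-1)$, Theorem 1 gives $\rho(A)=\infty$. A path does not reveal this. With $K_i=[4;2^{1-i}]\,[1\ \ 2^i]$, the matrix $A-K_i$ has trace $-6$ and determinant $1$, and $T_{i+1}T_i=0$. This is why Section 5 needs more elaborate graphs.

**The example of [1].** Six nodes form a directed ring, node $i$ measures coordinates $i$ and $i+1$ modulo six, and
$$A=\begin{bmatrix}0.3775&0&0&0&0&0\\0.2959&0.3510&0&0&0&0\\1.4751&0.6232&1.0078&0&0&0\\0.2340&0&0&0.5596&0&0\\0&0&0&0.4437&1.1878&-0.0215\\0&0&0&0&2.2023&1.0039\end{bmatrix}.$$
There are four distinct positive eigenvalues and one complex pair. Hence (3) holds, and biases in all directions can be confined to one hop.

In [1], every attack enters along $F=[1,\dots,1]'$. For this direction, even the first hop can be prevented. Put
$$z=A^{-1}F\approx[2.649,\ 0.616,\ -3.266,\ 0.679,\ 0.583,\ -0.283]'.$$
No left eigenvector of $A$ annihilates $F$, as back substitution shows. Thus $z,Az,\dots,A^5z$ form a basis. Choose a $3\times6$ matrix $H$ with kernel spanned by $z,A^2z,A^4z$. Then $[H;HA]$ is nonsingular. The corresponding $Q$ is splittable, since it has odd order and positive determinant.

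Let node $i$ use only the combination $z_{i+1}x_i-z_ix_{i+1}$ of its measurements. The common kernel of these combinations is spanned by $z$, which is not an eigenvector. The network is therefore still detectable. The construction of Theorem 2 with this $H$ gives stabilizing gains satisfying $L_iC_iz=K_iz=0$. By (2), the attack $\bar f_j=cF$ produces the bias $cz$ at node $j$ and no bias elsewhere.

## 7. Conclusion

For plants satisfying (3), the spread of a constant bias beyond one hop can be prevented by the observer gains alone, on every detectable network and however dense its graph. For all other plants, some detectable acyclic network makes this impossible, and the worst case over such networks is exactly $\ell^*(A)$.

Two problems remain. When $2\le\ell^*(A)<\infty$, which requires a quadratic saddle or $g>n/2$, we have only proved $\rho(A)\ge\ell^*(A)$ for networks that may contain cycles. Also, our design does not optimize transients or disturbance attenuation. It would be useful to know the best $H_\infty$ performance compatible with one-hop containment.

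## Appendix

### A.1. Proof of Lemma 1

We first reduce the space until its dimension is even and no geometric multiplicity exceeds half of it. If $n$ is odd, $\det(sI-A)$ has a negative root $\mu$, because it is positive at zero. If $n$ is even and an eigenvalue $\mu$ has geometric multiplicity above $n/2$, then $\mu$ is real and, by (3), negative. In both cases $2g\le n-1$.

Restrict $A$ to the kernel of a real left eigenvector for $\mu$. This preserves $g$ and the sign of $\det(-A)$. The restriction therefore satisfies (3), unless it is a quadratic saddle $aI_g\oplus bI_t$. In that case $g$ is even and $t\ge g\ge2$. Since $A$ itself is not a quadratic saddle, it is similar to
$$aI_g\oplus bI_t\oplus\mu\quad(\mu\ne b),\qquad\text{or}\qquad aI_g\oplus bI_{t-1}\oplus\begin{bmatrix}b&1\\0&b\end{bmatrix}.$$
We then discard a $1\times1$ block $b$ instead. The minimal polynomial remains cubic, so (3) is preserved. Repeating this step produces $\mathcal V$, and only negative eigenvalues are discarded.

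By Rosenbrock's theorem, $[H;HA]$ is nonsingular for some $H$, and hence for a dense set of $H$. Each such $H$ determines $R$ and $Q$, with $\det Q=\det(-A)>0$. If $Q$ is not splittable, then $Q=-cI$ with $c=|\det A|^{1/r}$, and
$$H(A-cA^{-1})=-RH.$$
Suppose this happens for every such $H$. By continuity, every $r$-dimensional row space is invariant under $A-cA^{-1}$, so this matrix equals $\beta I$ for some $\beta$. Then $A^2-\beta A-cI=0$. As $A$ is nonscalar, it is a quadratic saddle, a contradiction. $\Box$

### A.2. Proof of Lemma 2

The matrix in (8) is nonsingular at $s=0$. Suppose that, along a sequence $\kappa\to\infty$, it has a complex unit null vector $w$ at a nonzero point $s\in\mathbf C_+$. All limits below are taken along subsequences.

The hypotheses and the null vector equation are preserved by replacing $s$ with $1/s$ and interchanging $P_i$ and $Q_i$. We may therefore assume $|s|\ge1$. Division by $\kappa s$ gives
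$$(\sigma\operatorname{diag}(P_i)+\Lambda\otimes I)w\to0,\qquad\sigma=s/\kappa.$$
Compatibility excludes a nonzero or infinite limit of $\sigma$. Thus $\sigma\to0$ and $(\Lambda\otimes I)w\to0$. For a component that is not a source, this is a contradiction.

For a source component, all blocks $w_i$ tend to a common vector $u\ne0$. Summing the block rows of the null vector equation gives $\sum_is^{-2}\Phi_i(s)w_i=0$. If $s$ tends to a finite $s_0$, then $\sum_i\Phi_i(s_0)u=0$. If $|s|\to\infty$, then $\sum_iP_iu=0$. Both are excluded. $\Box$

### A.3. Proof of Lemma 3

All matrices in the family are nonsingular for large $\tau$. Suppose compatibility fails along a sequence $\tau\to\infty$, with nonzero $\sigma\in\mathbf C_+$ and a complex unit null vector $w$. Then
$$(\Lambda\otimes I)w=-\sigma\tau\,b, \tag{11}$$
where
$$b_1=(X+P_1/\tau)w_1,\qquad b_2=(-X+P_2/\tau)w_2,\qquad b_i=P_iw_i/\tau\quad(i\ge3).$$
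Summing the block rows gives
$$\tau X(w_1-w_2)=-\sum_iP_iw_i. \tag{12}$$

The inverse of $\sigma\operatorname{diag}(P_3,\dots,P_m)+\Lambda_0\otimes I$ is bounded on $\mathbf C_+$. Hence rows $3,\dots,m$ of (11) bound $\|w\|$ by a fixed multiple of $\|w_1\|+\|w_2\|$. Together with (12), this shows that, along a subsequence, $w_1$ and $w_2$ tend to the same vector $u\ne0$. Thus $b\to[Xu;-Xu;0;\dots;0]$.

Choose a real vector $z$ with $z'\Lambda=[1,-1,0,\dots,0]$. By (7), $\alpha=z_1-z_2=z'\Lambda z>0$. Multiplying (11) by $z'\otimes I$ and using (12) yields
$$\sigma\tau^2\,X(z'\otimes I)b=\sum_iP_iw_i.$$
Here $X(z'\otimes I)b\to\alpha X^2u\ne0$, and the right side is bounded. We may therefore assume $\sigma\tau^2\to\eta\in\mathbf C_+$.

It follows that $\sigma\tau\to0$, so (11) implies $w_i\to u$ for every $i$. In the limit,
$$X^{-2}\sum_iP_iu=\alpha\eta u.$$
This contradicts the Hurwitz assumption. $\Box$

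### A.4. Proof of Lemma 4

Call a vertex *$k$-good* if it has the stated property. It remains so in any larger labelled graph. If $T_v^k$ is a linear combination of matrices $T_u^k$ at $k$-good in-neighbours $u$, then left multiplication by $T_v$ shows that $v$ is $(k+1)$-good. This includes the case $T_v^k=0$.

Let $\mathbf G_1$ be a single vertex. Given $\mathbf G_k$, put $\mathbf Y_1=\mathbf G_k$ and construct $\mathbf Y_{t+1}$ from $\mathbf Y_t$ as follows.

Take disjoint copies $\mathbf Y^{v,a}$ of $\mathbf Y_t$, indexed by the vertices $v$ of $\mathbf G_k$ and by $a=1,\dots,t$. For every way of selecting one vertex $u_{v,a}$ from each of these copies, add a new copy of $\mathbf G_k$. Join each $u_{v,a}$ by a directed edge to vertex $v$ of that new copy.

Exactly one edge leads from each $\mathbf Y^{v,a}$ to each new copy, and no edge leaves a new copy. Acyclicity and uniqueness of paths are therefore preserved.

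We claim that if a labelled $\mathbf Y_t$ has no $(k+1)$-good vertex, then the matrices $T_u^k$ at its $k$-good vertices span a space of dimension at least $t$. For $t=1$, there is a $k$-good vertex, and its $k$th power is nonzero.

Suppose the claim holds for $t$, and that $\mathbf Y_{t+1}$ has no $(k+1)$-good vertex. For each $v$, we can successively select $k$-good vertices $u_{v,a}\in\mathbf Y^{v,a}$ whose $k$th powers, for $a=1,\dots,t$, are linearly independent. The copy of $\mathbf G_k$ belonging to this selection has a $k$-good vertex $v$. Since $v$ is not $(k+1)$-good, $T_v^k$ lies outside the span of the $t$ matrices $T_{u_{v,a}}^k$. This proves the claim.

The dimension cannot exceed $n^2$, so we may take $\mathbf G_{k+1}=\mathbf Y_{n^2+1}$. $\Box$

### A.5. Proof of Lemma 5

*Necessity.* Suppose (10) holds, and put $S=A(I+Z)$. Then $\det(-A)=\det(-S)>0$.

Work over the complex numbers. The kernel of $Z$ has dimension at least $n/k$. It meets every eigenspace of $A$ with eigenvalue in $\mathbf C_+$ trivially, since $S=A$ on this kernel. Hence $n/k\le n-g$. This gives $g<n$ and $k-1\ge g/(n-g)$.

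It remains to exclude $Z^2=0$ for a quadratic saddle with eigenvalues $a>0>b$. In this case $ZA$ maps $\operatorname{Ker}Z$ into itself, so it has an eigenvector $v$ there. The span of $v$ and $Av$ is invariant under both $A$ and $Z$. If it had dimension two, $S$ would have determinant $ab<0$ on it, which is impossible for two eigenvalues with negative real parts. Thus $v$ is an eigenvector of $A$, and $Sv=Av=bv$. Passing to the quotient by $v$ and repeating shows that all eigenvalues of $A$ equal $b$, a contradiction.

*Construction.* Assume $2\le\ell^*(A)<\infty$, and first let $g>n/2$. The eigenvalue of geometric multiplicity $g$ is real and positive. After scaling, we may take it to be $1$. Put $q=n-g$ and write
$$A=I+X_0Y_0,$$
where $X_0\in\mathbf R^{n\times q}$ and $Y_0\in\mathbf R^{q\times n}$ have rank $q$.

Write $n=k_1+\dots+k_q$, where the integers $k_j$ differ by at most one and $k_1=\lceil n/q\rceil=\ell^*(A)+1$. Then every $k_j\ge2$, and $k_1\ge3$. Let $Z$ be nilpotent with Jordan blocks of these sizes. Let the columns $x_j$ of $X$ generate its Jordan chains, and put $U=I+Z$.

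For positive $c_j$, the matrix
$$J=(I+Y_0X_0)\operatorname{diag}\big((-1)^{k_j}c_j^{\,2-k_j}\big)$$
has positive determinant, because $\det(I+Y_0X_0)=\det A$. If $q\ge2$, choose $c_1$ to make it nonscalar. Then $J$ is splittable, so $J=J_1J_2$ with both factors having positive eigenvalues. Define
$$\Pi(s)=(sI+J_1)(sI+J_2)\operatorname{diag}\big((s+c_j)^{k_j-2}\big).$$

The vectors $UZ^tx_j$, $0\le t<k_j$, form a basis, and
$$U(sI-U)^{-1}x_j=\sum_{t<k_j}(s-1)^{-t-1}UZ^tx_j.$$
We can therefore choose $Y$ so that
$$I-YU(sI-U)^{-1}X=\Pi(s)\operatorname{diag}\big((s-1)^{-k_j}\big).$$
Taking determinants shows that $(I+XY)U$ has characteristic polynomial $\det\Pi(s)$, and is thus Hurwitz. Setting $s=0$ gives $YX=Y_0X_0$.

The matrix $Y$ has rank $q$. Otherwise, it would annihilate a nonzero vector of the $q$-dimensional space $\operatorname{Ker}Z$, and $(I+XY)U$ would have the eigenvalue $1$.

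The matrices $XY$ and $YX$ have the same Jordan blocks at nonzero eigenvalues. Since $X$ and $Y$ have full rank, also $\operatorname{rank}(XY)^{t+1}=\operatorname{rank}(YX)^t$ for all $t\ge0$. The same statements hold for $X_0,Y_0$. Hence $I+XY$ is similar to $A$, and applying this similarity to $Z$ gives (10).

In the remaining case, $A$ is a quadratic saddle with $g\le n/2$, and $g$ is even. Then $A$ is similar to a direct sum of $g/2$ copies of $\operatorname{diag}(a,a,b)$ and a Hurwitz matrix. Applying the preceding construction to each copy, with $Z=0$ on the Hurwitz part, gives (10) with $k=3$. $\Box$
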